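# HOW HOT MUST ENTROPY MINIMIZATION BE TO CORRECT A CONFIDENT ERROR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropy minimization repairs a wrong prediction when correct predictions pull it across the decision boundary through shared parameters. That pull fades as the supporting samples become confident, which raises a question: *when does support last long enough to finish the correction?* We show that the answer is a *critical temperature*. For every compact, separable set of gradient features, it equals $T^\star=1+1/\gamma\ge2$, where $\gamma$ measures how much of the supporters' margin gain reaches other samples. Above $T^\star$, tempered entropy flow corrects every error of a sufficiently confident calibrated source, however deep. Below $T^\star$, there are exactly calibrated sources of arbitrarily high confidence for which it removes asymptotically the fraction $T/T^\star$ of each error's depth and corrects nothing. For time-varying kernels, we obtain an explicit threshold and an all-time guarantee for finite-width ReLU networks with moving gates. Finally, we extend the correction guarantee to any number of classes. For a component sharing one logit offset, the threshold is exactly $2$, with no confidence requirement.

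## 1 INTRODUCTION

Test-time adaptation (TTA) commonly minimizes predictive entropy on unlabeled target data (Wang et al., 2021). Anonymous (2026) explained how this can correct errors: a gradient coupling kernel carries the entropy force of correctly oriented samples to their neighbors. When this support exceeds leakage and drift, all signed margins rise during an initial window.

That window reaches only very shallow errors. In their notation, $\underline d_0\le2A_2\overline\psi$, so the margin gain certified by their Theorem 4.1 is at most
$$\Lambda\Delta_{\rm corr}(\Lambda)\le\overline\psi\,\Lambda A_2(2-\Lambda A_2)\le\overline\psi<0.23 .$$
No error made with confidence $56\%$ or more is covered. We ask whether the same mechanism goes on to correct confident errors.

The obstacle is that support is consumed as it acts. Suppose all source scores have magnitude $\ell$, so that calibration gives the errors mass about $e^{-\ell}$. Suppose also that an error gains $\gamma$ units of margin for each unit gained by its supporters. When the error nears the boundary, the supporters have margin about $\ell(1+1/\gamma)$. At temperature $T$, their force has fallen to about $e^{-\ell(1+1/\gamma)/T}$, while the errors resist with force about $e^{-\ell}$. This suggests a transition at $T=1+1/\gamma$. We prove that the transition occurs and identify $\gamma$ for arbitrary feature geometry.

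Our contributions are: (1) **Critical temperature:** matching correction and failure theorems for every separable fixed kernel, and a ReLU network that satisfies the early-time certificate yet never corrects its only error. (2) **Moving kernels:** an explicit threshold in terms of within-class coupling and cross-class leakage, giving all-time correction at finite width. (3) **Many classes and weak sources:** a multiclass guarantee, and the exact threshold $2$ for rigid components.

## 2 Related Work

**Theory of entropy minimization.** We take the coupling kernel, the entropy force and the support–leakage viewpoint from Anonymous (2026). Earlier convergence results concern linear predictors with Gaussian spurious features (Chen et al., 2020), Gaussian classes (Wang & Wibisono, 2023), or rotationally symmetric mixtures (Frei et al., 2022). The last uses a lower bound on temperature as a sufficient condition. Those works allow overlapping classes. We require separability, but impose no distributional shape and determine the necessary temperature. Zhou et al. (2026) assume that proxy and task gradients are aligned, whereas we determine when a corrective direction persists.

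**Temperature and saturation.** The vanishing gradient of confident samples is well known. It motivates non-saturating losses (Mummadi et al., 2021) and tempered entropies (Zhang et al., 2023; Ma et al., 2025). Rusak et al. (2022) study how student and teacher temperatures affect collapse in a two-point model. Raising the temperature is therefore an existing remedy. To our knowledge, no sharp threshold for error correction was known.

**Margin dynamics and calibration.** Supervised descent on exponential-tailed losses approaches a maximum-margin direction (Soudry et al., 2018). Ji & Telgarsky (2021) show that the normalized gradient norm acts as a decreasing dual objective. We adapt that idea to the nonconvex entropy. Our use of calibration (Guo et al., 2017) rests on the classical moment symmetry of log-likelihood ratios (Chernoff, 1952).

## 3 The Critical Temperature of a Coupling Kernel

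Proofs for this section are in Appendix A.

### 3.1 Problem Setup and Assumptions

**Tempered entropy flow.** A *pool* is a probability measure $\mu$ on target samples, with labels $\epsilon(x)\in\{\pm1\}$ and source scores $s_0(x)$. Write $z_t=\epsilon s_t$ for the signed margin, $y_t=z_t/T$ for its tempered version, and $\mathcal R_t=\mu(z_t\le0)$ for the risk. The *depth* of an error is $-z_0$.

Let $\sigma$ be the logistic function, $h(y)$ the binary entropy of $\sigma(y)$, and $\psi(y)=-h'(y)=y\sigma(y)\sigma(-y)$. Adaptation is gradient flow on $E=\int h(y)\,d\mu$, which is label-free because $h$ is even. After a constant rescaling of time,
$$\dot y_t(x')=\int\epsilon(x)\epsilon(x')K_t(x,x')\,\psi(y_t(x))\,d\mu(x),\qquad K_t(x,x')=\langle\nabla s_t(x),\nabla s_t(x')\rangle.\tag{1}$$

The network of Anonymous (2026) is $s(x)=\sum_ja_j[u_j(x)]_+$, with fixed head $a_j$, adapted affine preactivations $u_j$, and $\|x\|\le1$. Its kernel is
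$$K_t(x,x')=(1+x^\top x')\sum_ja_j^2g_{j,t}(x)g_{j,t}(x').$$
We allow a gate $g_{j,t}(x)$ any value in $[0,1]$ when its preactivation vanishes. A Lipschitz function has zero derivative almost everywhere on its zero set, so (1) holds for almost every $t$.

**Fixed features.** We first take scores affine in the adapted parameters, as when a linear adapter is added to a frozen network. With signed features $\phi(x)=\epsilon(x)\nabla s(x)$,
$$y_t=y_0+\langle\theta_t,\phi\rangle,\qquad\dot\theta_t=\int\psi(y_t)\phi\,d\mu,\qquad\theta_0=0 .$$
The source score need not be a function of the feature.

**Assumption 3.1.** **(A1) Separable features.** The features lie in a compact set $\Phi\subset\mathbb R^d$ with $v_*:=\operatorname{dist}(0,\operatorname{conv}\Phi)>0$. **(A2) Calibration up to a factor $B\ge1$.** For every $\ell\ge0$,
$$\mu(z_0<-\ell)\le B\int_{|s_0|>\ell}\sigma(-|s_0|)\,d\mu .$$

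Thus, above each confidence threshold, the source errs at most $B$ times as often as it predicts. Ordinary confidence calibration gives equality with $B=1$. Errors may depend arbitrarily on the features.

**Two label-free statistics.** Let $d\pi=h(y)\,d\mu/E$ weight samples by their entropy. The *doubt* of a pool is $\chi=\mathbb E_{\pi_0}e^{-|s_0|}$. It is at most $e^{-\ell}$ if $|s_0|\ge\ell$ everywhere. The *slope* of a pool is $\|\nabla_\theta\log E\|$ at $t=0$. As Section 3.3 illustrates, a slope bound can exclude sources whose entropy lies entirely in one class.

**Transfer ratio.** For a finite nonempty $S\subseteq\Phi$, let $w_S$ be the least-norm vector with $\langle w_S,\phi\rangle\ge1$ on $S$. For $v\in[v_*,\infty]$, define
$$\gamma(v)=\min\{\langle w_S,\phi\rangle:\ 1/\|w_S\|\le v,\ \phi\in\Phi\},\qquad T^\star(v)=1+\frac1{\gamma(v)},$$
with $T^\star(v)=\infty$ if $\gamma(v)\le0$. The ratio $\gamma$ is the smallest gain of any sample when a supporting set gains one unit at least parameter cost. Some constraint defining $w_S$ is tight, so $\gamma\le1$ and $T^\star\ge2$.

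### 3.2 Theoretical Guarantees

**Theorem 3.2 (Critical Temperature).** *Fix $\Phi$ satisfying A1 and $v\ge v_*$, and write $T^\star=T^\star(v)$.*

*(a) If $T>T^\star$, there is $\chi_0=\chi_0(\Phi,v,T,B)>0$ with the following property. On every pool satisfying A1–A2 with slope at most $v$ and doubt at most $\chi_0$, every margin tends to $+\infty$ and $\mathcal R_t=O(1/t)$.*

*(b) If $T<T^\star$, then for all large $\ell$ there is an exactly calibrated finite pool with features in $\Phi$, slope at most $v$ and $|s_0|\equiv\ell$, on which every initial error satisfies*
$$\sup_{t\ge0}z_t=-\Big(1-\frac T{T^\star}+o(1)\Big)\ell\qquad(\ell\to\infty).$$
*If $\gamma(v)>0$, every margin in this pool is initially increasing.*

The bound $\chi_0$ does not depend on the pool size or the depth of its errors. At the usual temperature $T=1$, part (b) applies to every separable kernel, and asymptotically at most half of the depth is removed. If $s_0/T_c$ is calibrated instead of $s_0$, rescaling gives the threshold $T_cT^\star$.

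Part (a) follows from a certificate that does not assume calibration. The entropy force assigns little weight to a deep error. The certificate instead charges it exponentially, through $D=\int e^{-py}\,d\mu$.

**Theorem 3.3 (All-Time Certificate).** *Assume A1, $\gamma(v)>0$ and $p>1/\gamma(v)$. There is $\varepsilon=\varepsilon(\Phi,v,p)>0$ such that the conclusion of Theorem 3.2(a) holds, at any temperature, for every pool with slope at most $v$ and $D_0\le\varepsilon E_0$.*

### 3.3 Examples

**One component.** If all signed features have nonnegative inner products, then
$$\gamma(\infty)=\min_{\phi,\phi'\in\Phi}\frac{\langle\phi,\phi'\rangle}{\|\phi\|^2}.\tag{2}$$
For a single class with a positive kernel, this reads $T^\star=1+\max_{x,x'}K(x,x)/K(x,x')$.

**Two rigid classes.** Let $K=1$ within each class and $K=\lambda\in[0,1)$ across classes. Then $\Phi$ has two points, and singletons have $\|w_S\|=1$. Hence $T^\star(v)=2$ for $v_*\le v<1$, whatever the leakage. For $v\ge1$, one-class support is admitted and $T^\star(v)=\infty$.

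**A ReLU network.** The failure also occurs within the regime certified by Anonymous (2026).

**Corollary 3.4.** *Fix $\gamma\in(0,1)$ and $T=1$. For all large $n$, there are a width-two ReLU network and an exactly calibrated uniform pool of $2n+1$ samples in $\mathbb R^2$, containing one error, such that:*

*(i) in both classes, support exceeds leakage by a factor $\Omega(n)$, and their certificate $\Delta_{\rm corr}(\Lambda)>0$ holds for small $\Lambda$;*

*(ii) the error starts at margin $-\log2n$, and the supremum of its margin over all time is $-(\frac1{1+\gamma}+o(1))\log2n$.*

## 4 Does the Threshold Survive a Moving Kernel?

**Setup.** Consider a finite pool with nonempty classes $C_\pm$, and put $E_\pm=\int_{C_\pm}h(y)\,d\mu$. Let the symmetric kernel in (1) vary arbitrarily, subject to
$$\kappa\le K_t\le1\ \text{ within each class},\qquad0\le K_t\le\lambda\ \text{ across classes}.\tag{3}$$
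Proofs for this section are in Appendix B.

**Theorem 4.1 (Moving-Kernel Threshold).** *Let $0<\kappa\le1$, $0\le\lambda<\kappa^2$ and $1/\kappa<R<\kappa/\lambda$. Define*
$$T^\circ=1+\frac{\kappa}{\kappa^2-\lambda}.$$
*(a) If $T>T^\circ$, there is $\chi_0=\chi_0(\kappa,\lambda,R,T,B)>0$ with the following property. Suppose A2 holds, $\chi\le\chi_0$, and initially $E_-/E_+\in[1/R,R]$. Then every margin increases strictly for as long as (3) holds, and tends to $+\infty$ if (3) holds forever.*

*(b) If $\kappa^2+\lambda^2/\kappa\le1$, the assertion in (a) fails for every $T<T^\circ$, even for a constant positive semidefinite kernel.*

The condition in (b) is automatic when $\kappa\le3/4$ or $\lambda=0$.

**Finite-width networks.** For the ReLU network, (3) can be certified before adaptation. Let $A_2=\sum_ja_j^2$, and let $J_\pm$ contain the units with $\pm a_j>0$ whose initial preactivation is positive throughout $C_\pm$. Let $\kappa_0$ be the minimum of $(1+x^\top x')/2$ within classes and $\lambda$ its maximum across classes. Set
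$$\kappa=\frac{\kappa_0}{A_2}\min_\pm\sum_{j\in J_\pm}a_j^2 .$$

**Corollary 4.2 (All-Time Correction with Moving Gates).** *If these constants and the source satisfy the hypotheses of Theorem 4.1(a), then every margin increases for all time and tends to $+\infty$.*

No width requirement or movement budget is imposed. In Corollary 3.4 with $\gamma=0.9$, we have $\kappa=0.475$, $\lambda=0.05$ and $T^\circ<3.71$. For large $n$, the error that is permanent at $T=1$ is therefore corrected by the same network at $T=4$.

**An explicit certificate.** Without cross-class leakage, the constants are simple.

**Proposition 4.3.** *Consider a finite one-class pool with $0<\kappa\le K_t\le1$ for all $t$, and let $P_0=\int\psi(y_0)_+\,d\mu$. Suppose that, for some $p>1/\kappa$,*
$$\int_{y_0\le0}e^{-py_0}\,d\mu<4e\,(p\kappa-1)P_0 .$$
*Then $y_t\ge y_0+p^{-1}\log(1+P_0t)$ at every sample.*

For example, take $\kappa=0.8$, $T=4$ and $p=2$. The inequality $e^{-\ell/2}<2.4e\,\psi(\ell/4)$ holds at $\ell=\log4$, and beyond it because $\psi'\ge-\psi$ on $(0,\infty)$. So every error is corrected if all confidences are at least $80\%$ and accuracy is at least confidence at each level.

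## 5 Many Classes and Weak Sources

Now let $s(x)\in\mathbb R^M$ be a logit vector and $c(x)$ the true class. The objective is the mean Shannon entropy of $\operatorname{softmax}(s/T)$. Proofs are in Appendix C.

**General features.** Suppose the logits are affine in the parameters, and all features $\nabla(s_{c(x)}-s_k)(x)$ with $k\ne c(x)$ lie in a set $\Phi$ satisfying A1. Define the slope using the multiclass objective. Define the doubt by the binary formula, replacing $|s_0|$ with the gap between the two largest source logits.

**Theorem 5.1 (Multiclass Correction).** *Theorem 3.2(a) holds for $M$ classes, with $\chi_0$ also depending on $M$, when A2 is replaced by calibration: $\mu(c=j\mid s_0)=\operatorname{softmax}(s_0)_j$ for all $j$.*

**Rigid components.** Let $\mu$ be the law of the source logits on a component of class $c$, and adapt one offset vector shared by the whole component. Let $\tau_k$ swap coordinates $c$ and $k$. Call $\mu$ *oriented* if it is invariant under permutations of the wrong classes and, for each $k\ne c$, satisfies $\mu(s_c>s_k)>0$ and
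$$\mu(\tau_kA)\le\int_Ae^{-(s_c-s_k)}\,d\mu\qquad\text{for all Borel }A\subseteq\{s_c>s_k\}.\tag{4}$$
For two classes, this says only that the source is nontrivial and not overconfident on the component.

**Theorem 5.2 (Temperature Two).** *Let $M\ge2$. If $T\ge2$, the risk decreases monotonically to zero for every oriented $\mu$. If $T<2$, there is an oriented $\mu$ with positive risk on which no error is ever corrected.*

At $T=2$, a binary source with $51\%$ accuracy thus suffices, provided it is not overconfident.

## 6 Conclusion

Initial dominance of support does not decide whether a confident error is corrected. Support must also decay slowly enough, and calibration turns this requirement into the threshold $1+1/\gamma\ge2$.

Our results concern full-batch gradient flow, and the thresholds are worst-case over calibrated sources. Particular sources can succeed at lower temperatures. The general doubt bounds are not explicit and may be very small, although Proposition 4.3 and Theorem 5.2 need no such bound. We do not settle the endpoint $T=T^\star$ for general kernels, or the sharp moving-kernel threshold when $\kappa^2+\lambda^2/\kappa>1$.

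## A Proofs for the Critical Temperature

### A.1 Preliminaries and proof structure

We first show that a small ratio $D/E$ places almost all entropy on confident correct samples, and that the flow keeps this ratio small. Calibration makes it small initially. For the converse, we follow the flow until too little entropy remains for the errors to reach the boundary.

For $y\ge0$, $h(y)=\log(1+e^{-y})+y\sigma(-y)$. We use
$$\tfrac12e^{-|y|}\le h(y)\le(1+|y|)e^{-|y|},\qquad|\psi|\le h,\qquad\frac{\psi'(y)}{\psi(y)}=\frac1y-\tanh\frac y2\quad(y>0).\tag{5}$$
In particular, $h$ is convex on $[2,\infty)$.

Put $r=\psi/h\in[-1,1]$, so that $r'=\psi'/h+r^2$. As $y\to\infty$, the functions $h,\psi,\psi'$ equal $(1+y)e^{-y}$, $ye^{-y}$, $(1-y)e^{-y}$ up to $O(ye^{-2y})$. Hence
$$1-r(y)=(1+y)^{-1}+O(e^{-y}),\qquad r'(y)=(1+y)^{-2}+O(e^{-y}).\tag{6}$$
The even function $r'$ is therefore bounded. Write $L=\max_\Phi\|\phi\|$ and $U=\log(E/D)$.

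**Lemma A.1 (Small ratio).** *Let $p>1$. For every finite measure $\mu$ with $U\ge2p$,*
$$\mathbb E_\pi(1-r)\le\frac{C_p}U,\qquad\mathbb E_\pi|r'|\le\frac{C_p}{U^2},\qquad\frac1E\int\min\{1,e^{-3y/2}\}\,d\mu\le\frac{C_p}{U^2}.$$

*Proof.* Put $m=U/(2p)\ge1$. Markov's inequality gives $\mu(y\le m)\le e^{pm}D=e^{-U/2}E$. This region contributes $O(e^{-U/2})$ to each quantity. On $\{y>m\}$, use (6) and $e^{-3y/2}\le2e^{-m/2}h(y)$. ∎

### A.2 The geometry of supporting sets

For a probability measure $\pi$ on $\Phi$, put $\bar\phi=\mathbb E_\pi\phi$ and $W(\pi)=\operatorname{Var}_\pi\langle\bar\phi,\phi\rangle$. These measures form a weakly compact set, on which $\bar\phi$ and $W$ are continuous and $\|\bar\phi\|\ge v_*$.

Suppose $W(\pi)=0$. Then $\langle\bar\phi,\phi\rangle=\|\bar\phi\|^2$ on the support of $\pi$. By Carathéodory's theorem, $\bar\phi\in\operatorname{conv}S$ for a finite subset $S$ of that support. Every $w$ feasible for $S$ has $\langle w,\bar\phi\rangle\ge1$, so $w_S=\bar\phi/\|\bar\phi\|^2$.

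Conversely, the normalized Lagrange multipliers of any $w_S$ give a finitely supported $\pi$ with $W(\pi)=0$ and the same identity. Therefore
$$\gamma(v)=\min\Big\{\frac{\langle\bar\phi,\phi\rangle}{\|\bar\phi\|^2}:\ W(\pi)=0,\ \|\bar\phi\|\le v,\ \phi\in\Phi\Big\}.\tag{7}$$
The constraint set is compact. It is nonempty because a minimizer of $\|\bar\phi\|$ has $W=0$. So the minimum is attained, and by the above it is attained with finite support.

To prove (2), call its right side $\kappa\ge0$. Singletons give $\gamma(\infty)\le\kappa$. In the other direction, $\langle\bar\phi,\phi'\rangle\ge\kappa\,\mathbb E_\pi\|\phi\|^2\ge\kappa\|\bar\phi\|^2$.

Since $\|\bar\phi\|$ and all slopes are at most $L$, we may assume $v<\infty$ below.

**Lemma A.2 (Uniform slack).** *Let $\gamma(v)>0$ and $p>1/\gamma(v)$. There are $v'>v$ and $\nu,\omega>0$ such that, whenever $\|\bar\phi\|\le v'$,*
$$f(\pi)+2\nu W(\pi)\ge2\omega,\qquad\text{where }f(\pi)=p\min_{\phi\in\Phi}\langle\bar\phi,\phi\rangle-\|\bar\phi\|^2 .$$

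*Proof.* By (7), $\|\bar\phi\|>v$ on the compact set $\{W=0,\ f\le0\}$. Choose $v'>v$ so that this set is disjoint from $\{\|\bar\phi\|\le v'\}$. The open sets $\{f+2\nu W>0\}$ increase with $\nu$ and cover the latter compact set. One of them therefore covers it, and the corresponding continuous function has a positive minimum there. ∎

### A.3 Correction above the critical temperature

Let $G=-\nabla_\theta\log E=\mathbb E_\pi[r\phi]$, so that the flow is $\dot\theta=EG$. We identify the entropy-weighted measure with its image on $\Phi$. The next lemma proves Theorem 3.3, and allows a perturbation needed in Appendix C.

**Lemma A.3 (Persistence).** *Let $v,p,v'$ be as in Lemma A.2, put $v_1=(v+v')/2$, and fix $C_0$. Suppose $\dot\theta=E(G+\Xi)$, where $\|\Xi\|\le C_0/U^2$ whenever $U\ge2p$. If $\|G_0\|\le v_1$ and $U_0$ exceeds a constant depending only on $(\Phi,v,p,C_0)$, then all margins tend to $+\infty$ and $\mathcal R_t=O(1/t)$.*

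*Proof.* Change time by $d\tau=E\,dt$ and put $q=\|G\|^2\le L^2$. Fix a large constant $U_1\ge2p$. Work on the maximal initial interval on which $U>U_1$ and $\|\bar\phi\|<v'$.

Lemma A.1 gives $G=\bar\phi+O(1/U)$, so this interval is nonempty for large $U_0$. On it,
$$\frac{d\theta}{d\tau}=\bar\phi+O(1/U),\qquad\frac{d\log E}{d\tau}=-\|\bar\phi\|^2+O(1/U).\tag{8}$$
The Hessian of $-\log E$ is the bounded matrix $\mathbb E_\pi[r'\phi\phi^\top]-\operatorname{Cov}_\pi(r\phi)$. Lemma A.1 thus gives
$$\frac{dq}{d\tau}=-2\operatorname{Var}_\pi\big(r\langle G,\phi\rangle\big)+O(U^{-2}).\tag{9}$$
The bounded variables $r\langle G,\phi\rangle$ and $\langle\bar\phi,\phi\rangle$ differ by $O(1/U)$ in $L^1(\pi)$. Hence also $dq/d\tau=-2W+O(1/U)$.

For every $\phi\in\Phi$, Lemma A.2 now yields
$$\frac d{d\tau}\big(p\langle\theta,\phi\rangle+\log E-\nu q\big)\ge f+2\nu W-O(1/U)\ge\omega,$$
provided $U_1$ is large. Integrating,
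$$p\langle\theta,\phi\rangle\ge\log(E_0/E)+\omega\tau-\nu L^2.\tag{10}$$
Substitution into the definition of $D$ gives
$$U\ge U_0-\nu L^2+\omega\tau .$$
The error term in (9) is therefore integrable, and $q\le v_1^2+O\big(1/(U_0-\nu L^2)\big)$. For large $U_0$, these bounds keep $U$ uniformly above $U_1$ and $\|\bar\phi\|$ uniformly below $v'$. The interval thus contains every $t\ge0$.

If $\tau$ stayed bounded, then $\theta$ would stay bounded and $E$ would be bounded below, contradicting $\tau=\int E\,dt$. So $\tau\to\infty$. Since $E\le\log2$, (10) sends every margin to $+\infty$.

Finally, for large $U_1$, (8) gives $\frac d{dt}E^{-1}=-\frac{d}{d\tau}\log E\ge v_*^2/2$. Hence $\mathcal R_t\le D\le E\le2/(v_*^2t)$. ∎

**Lemma A.4 (Calibration supplies the certificate).** *Assume A2 and $1<p<T-1$, and put $\xi=\min\{p-1,\,T-p-1\}/T\in(0,1)$. Then $D_0/E_0\le2(1+B)\chi^\xi$.*

*Proof.* Integrating the tail inequality A2 gives
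$$\int_{z_0<0}e^{p|s_0|/T}d\mu\le B\int e^{p|s_0|/T}\sigma(-|s_0|)\,d\mu\le B\int e^{-(1-p/T)|s_0|}d\mu .$$
The remaining part of $D_0$ is at most $\int e^{-p|s_0|/T}d\mu$. Both exponents are at least $1/T+\xi$. By (5), $D_0\le2(1+B)E_0\,\mathbb E_{\pi_0}e^{-\xi|s_0|}$. Apply Jensen's inequality. ∎

*Proof of Theorem 3.2(a).* Choose $1/\gamma(v)<p<T-1$ and combine Lemma A.4 with Theorem 3.3. ∎

### A.4 Failure below the critical temperature

**Lemma A.5 (Exact stalling depth).** *Let $\pi$ be finitely supported with $W(\pi)=0$ and $m=\|\bar\phi\|>0$. Put $w=\bar\phi/m^2$. Given a feature $\phi_\star$, set $\gamma=\max\{\langle w,\phi_\star\rangle,0\}$ and $\zeta=\gamma/(1+\gamma)$, and assume $T\zeta<1$.*

*Form a pool with mass $\eta=\sigma(-\ell)$ at feature $\phi_\star$ and margin $-\ell$. Give the remaining mass margin $\ell$ and feature law $\pi$. Then the error's margin has supremum $-(1-T\zeta+o(1))\ell$.*

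*Proof.* Put $b=\ell/T$ and fix $0<\delta<\min\{1,1/T-\zeta\}$. Write $y_\star$ for the error's tempered margin.

*The reference path.* Without the error, the flow would be $u(t)w$, where $u(0)=0$ and $\dot u=(1-\eta)m^2\psi(b+u)$. Let $t_1$ be the time at which $u$ reaches $u_1=(1-\delta)\ell/(1+\gamma)$. Since $\psi$ decreases on $[2,\infty)$,
$$t_1\le\frac{u_1}{(1-\eta)m^2\psi(b+u_1)}=e^{b+u_1+o(\ell)}.$$

*Tracking.* Let $\Delta(t)=\|\theta_t-u(t)w\|$. While $t\le t_1$ and $L\Delta\le1$, all correct tempered margins on both paths are at least $b-1\ge2$. The correct samples' entropy is convex on the convex region where these margins are at least $2$. Its gradient flow is nonexpansive there, so $\dot\Delta\le\eta Lh(y_\star)$.

In the same period, $y_\star\le-b+\gamma u_1+1<0$. Hence
$$\eta h(y_\star)\le e^{-\ell-b+\gamma u_1+o(\ell)}=e^{-b-u_1-\delta\ell+o(\ell)}.$$
It follows that $\Delta\le e^{-\delta\ell+o(\ell)}$, so for large $\ell$ the condition $L\Delta\le1$ persists until $t_1$. Consequently,
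$$\max_{t\le t_1}y_\star=-b+(1-\delta)\zeta\ell+O(1),\qquad E_{t_1}\le e^{-b-u_1+o(\ell)}.$$

*The entropy barrier.* The objective never increases, so for all $t\ge t_1$,
$$h(y_\star)\le E_{t_1}/\eta\le e^{-b+\zeta\ell+\delta\ell+o(\ell)}.$$
By (5), $|y_\star|\ge b-\zeta\ell-\delta\ell-o(\ell)>0$ throughout this period. By continuity, $y_\star$ stays negative. Multiply by $T$, let $\ell\to\infty$, and then let $\delta\downarrow0$. ∎

*Proof of Theorem 3.2(b).* Apply Lemma A.5 to a minimizer of (7), for which $\zeta=1/T^\star$. The pool is exactly calibrated. Its slope is at most $r(b)(m+\eta L)$. This is below $m\le v$ for large $\ell$, because $1-r(b)\sim1/b$ while $\eta\le e^{-\ell}$.

The initial velocity at feature $\phi$ is $\psi(b)\big(m^2\langle w,\phi\rangle+O(\eta)\big)$, which is positive when $\gamma(v)>0$. ∎

*Proof of Corollary 3.4.* Take $n$ positive samples at $x_+=(1,0)$, $n$ negative samples at $-x_+$, and one positive sample at $x_\star=(\gamma,\sqrt{1-\gamma^2})$. With $\ell=\log2n$, let $s_0$ be the linear function with $s_0(x_+)=\ell$ and $s_0(x_\star)=-\ell$. The error mass is $1/(2n+1)=\sigma(-\ell)$.

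Realize $s_0$ with head weights $\pm1/\sqrt2$ and preactivations $\beta\pm s_0/\sqrt2$. While both units are active on the pool, $K=1+x^\top x'$. Up to an isometry, the correct signed features are $(1,0,\pm1)$, so $w=(1,0,0)$ and $\langle w,\phi_\star\rangle=\gamma$.

The proof of Lemma A.5 uses fixed features only before the finite time at which $u=\ell/(1+\gamma)$. Afterwards it uses only monotonicity of $E$. Choosing $\beta$ large enough to keep both units active until that time proves (ii).

For (i), take the classes as components and their correct samples as cores. A class's support is $\int K_0|\psi(s_0)|\,d\mu$ over its core, averaged over its receivers. Its leakage is the same quantity over all other senders. These equal $(1+o(1))\psi(\ell)$ and $O(\psi(\ell)/n)$, respectively.

The largest deviation of the signed field from its class average is $\omega_J=(1-\gamma+o(1))\psi(\ell)$. Support minus leakage minus $\omega_J$ is thus $(\gamma+o(1))\psi(\ell)>0$. No preactivation is zero, so the gate and drift penalties in $\Delta_{\rm corr}(\Lambda)$ vanish as $\Lambda\downarrow0$. ∎

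## B Proofs for Moving Kernels

### B.1 The moving-kernel threshold

*Proof of Theorem 4.1(a).* Choose $p$ with $\kappa/(\kappa^2-\lambda)<p<T-1$. Then $p>1$ and $p\lambda/\kappa<p\kappa-1$. Choose $\delta>0$ so small that, with $\kappa'=\kappa-4\delta$,
$$\kappa'R>1,\qquad\kappa-\delta>\lambda R,\qquad\nu:=\frac{p\lambda+2\delta}{\kappa'}\le p(\kappa-\delta)-1 .$$
Let $D_\pm=\int_{C_\pm}e^{-py}d\mu$. By Lemma A.1, there is $\varepsilon_1>0$ such that $D_\pm<\varepsilon_1E_\pm$ implies $\int_{C_\pm}(h-\psi)\,d\mu\le\delta E_\pm$. Work on the maximal initial interval where $D_\pm<\varepsilon_1E_\pm$ for both classes and (3) holds. Every estimate below has a counterpart with the classes exchanged.

*Velocities.* Since $\psi\le h$, (1) gives
$$\dot y\ge(\kappa-\delta)E_+-\lambda E_-\qquad\text{on }C_+.\tag{11}$$
Define $k_\pm$ and $k_\times$ by
$$\iint_{C_\pm\times C_\pm}K_t\,\psi\otimes\psi=k_\pm E_\pm^2,\qquad\iint_{C_+\times C_-}K_t\,\psi\otimes\psi=k_\times E_+E_- .$$
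Pointwise, $0\le h\otimes h-\psi\otimes\psi\le(h-\psi)\otimes h+h\otimes(h-\psi)$. Thus $\kappa-2\delta\le k_\pm\le1$ and $k_\times\ge-2\delta$. By symmetry of $K_t$,
$$-\frac d{dt}\log E_\pm=k_\pm E_\pm-k_\times E_\mp.\tag{12}$$

*Class balance.* Put $\rho=E_-/E_+$. When $\rho\ge1$,
$$\frac d{dt}\log\rho=k_+E_+-k_-E_--k_\times(E_--E_+)\le E_+-\kappa'E_-.\tag{13}$$
This is negative when $\rho\ge R$. Together with its counterpart, it keeps $\rho$ in $[1/R,R]$. Then (11) gives $\dot y\ge(\kappa-\delta-\lambda R)E_+>0$ on $C_+$.

*Persistence.* By (11), (12) and the choice of $\nu$,
$$\frac d{dt}\log\frac{D_+}{E_+}\le-\big(p(\kappa-\delta)-1\big)E_++(p\lambda+2\delta)E_-\le\nu(\kappa'E_--E_+).$$
The right side is nonpositive when $\rho\le1$. When $\rho\ge1$, it is at most $-\nu\frac d{dt}\log\rho$ by (13). Hence $(D_+/E_+)\max\{1,\rho\}^\nu$ is nonincreasing. Since initially $E_\pm\ge E_0/(1+R)$, we obtain
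$$D_\pm/E_\pm\le R^\nu(1+R)D_0/E_0 .$$
By Lemma A.4, a small $\chi_0$ makes the right side at most $\varepsilon_1/2$. The estimates therefore hold for as long as (3) does.

Finally, (12) gives $\dot E_\pm\ge-(1+2\delta R)E_\pm^2$. If (3) holds forever, then $\int_0^\infty E_\pm\,dt=\infty$, and all margins diverge. ∎

*Proof of Theorem 4.1(b).* Use the signed features
$$\phi_+=(1,0,0),\qquad\phi_-=(0,\sqrt\kappa,0),\qquad\phi_\star=\big(\kappa,\,-\lambda/\sqrt\kappa,\,\sqrt{1-\kappa^2-\lambda^2/\kappa}\big),$$
with $\phi_+,\phi_\star$ in class $+$ and $\phi_-$ in class $-$. Their unsigned kernel satisfies (3).

Weights proportional to $(1,1/\kappa)$ on $(\phi_+,\phi_-)$ give $W=0$, $w=(1,1/\sqrt\kappa,0)$ and $\langle w,\phi_\star\rangle=\kappa-\lambda/\kappa$. Lemma A.5 applies with $\zeta=1/T^\circ$. As $\ell\to\infty$, its pools have doubt tending to zero and initial balance $E_-/E_+\to1/\kappa\in(1/R,R)$. Their errors are never corrected. ∎

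### B.2 Moving gates and the explicit certificate

*Proof of Corollary 4.2.* Rescale time so that the kernel is $K_t/(2A_2)$. While each unit of $J_\pm$ is active throughout $C_\pm$, this kernel satisfies (3), whatever the other gates do. The estimates of Section B.1 then apply.

For $j\in J_+$ and $x'\in C_+$, the derivative $\dot u_j(x')$ is a positive multiple of
$$\int_{C_+}\frac{1+x^\top x'}2\psi(y)\,d\mu-\int_{C_-}\frac{1+x^\top x'}2g_j(x)\psi(y)\,d\mu\ \ge\ (\kappa_0-\delta)E_+-\lambda E_->0 .$$
The same holds for $J_-$ on $C_-$. These preactivations can never reach zero, so (3) holds forever. ∎

*Proof of Proposition 4.3.* Put $P=\int\psi(y_t)_+\,d\mu$ and $N=\int_{y_0\le0}e^{-py_t}d\mu$. Work while $N<4e(p\kappa-1)P$ and all initially positive margins remain positive.

Since $|\psi(y)|\le|y|/4\le e^{p|y|}/(4ep)$, the total negative force is at most $N/(4ep)$. Therefore $P/p<\dot y\le P$ at every sample. Using $\psi'\ge-\psi$ on $(0,\infty)$, we obtain $\dot P\ge-P^2$ and $\dot N\le-PN$.

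So $N/P$ is nonincreasing and both conditions persist forever. Moreover, $P\ge P_0/(1+P_0t)$. Integrating $\dot y\ge P/p$ finishes the proof. ∎

## C Proofs for Many Classes

### C.1 General features

*Proof of Theorem 5.1.* Form a binary pool of pairs $(x,k)$ with $k\ne c(x)$. Give each pair mass $d\mu(x)/(M-1)$ and tempered margin $y_k=(s_c-s_k)/T$. Let $E,D,U,G$ refer to this pool, and choose $1/\gamma(v)<p<T-1$.

*Comparison of the flows.* Put $Z=1+\sum_ke^{-y_k}$ and $P_k=e^{-y_k}/Z$. The multiclass entropy and its derivatives are
$$H=\log Z+\sum_kP_ky_k,\qquad-\partial_kH=P_k\Big(y_k-\sum_jP_jy_j\Big)=P_k(-\log P_k-H).$$
All are bounded. If $m=\min_ky_k\ge0$, they equal $\sum_k(1+y_k)e^{-y_k}$ and $y_ke^{-y_k}$, respectively, up to $O_M((1+m)e^{-2m})$. Hence, for all $y$,
$$\Big|H-\sum_kh(y_k)\Big|+\sum_k|\partial_kH+\psi(y_k)|\le C_M\sum_k\min\{1,e^{-3y_k/2}\}.$$
By Lemma A.1, when $U\ge2p$ the multiclass objective divided by $M-1$ equals $E(1+O(U^{-2}))$. Its negative gradient equals $E(G+O(U^{-2}))$. For large $U_0$, the slope bound thus implies $\|G_0\|\le v_1$, and Lemma A.3 applies after rescaling time. The multiclass risk is at most $M-1$ times the pair risk.

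*The initial ratio.* Let $Q=\operatorname{softmax}(s_0)$, let $\Delta$ be the top-two logit gap, and take $\xi$ from Lemma A.4. Of any two coordinates of $Q$, one is at most $e^{-\Delta}$. Calibration therefore gives
$$D_0=\frac1{M-1}\int\sum_{j\ne k}Q_j^{1-p/T}Q_k^{p/T}d\mu\le M\int e^{-(1/T+\xi)\Delta}d\mu .$$
Given $s_0$, a top class is correct with probability at least $1/M$. So
$$E_0\ge\frac1{M(M-1)}\int h(\Delta/T)\,d\mu .$$
By (5) and Jensen's inequality, $D_0/E_0\le2M^3\chi^\xi$. Small doubt thus makes $U_0$ as large as required. ∎

### C.2 Rigid components

*Proof of Theorem 5.2.* The vector field is smooth and invariant under permutations of the wrong classes, so their offsets remain equal. Let $\beta$ be the true-class offset minus this common value, divided by $T$. Then $\beta(0)=0$, and $\dot\beta$ is a positive constant times
$$F(\beta)=\sum_{k\ne c}\int P_cP_k\log\frac{P_c}{P_k}\,d\mu,\qquad P=\operatorname{softmax}(s/T+\beta\mathbf e_c).$$

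*The case $T\ge2$.* Fix $k$ and $\beta\ge0$. Samples with $s_c=s_k$ contribute nonnegatively. Pair each $s$ having $d=(s_c-s_k)/T>0$ with $\tau_ks$. Put $X=e^{s_c/T}$, $Y=e^{s_k/T}$ and $V=\sum_{j\ne c,k}e^{s_j/T}$.

The two softmax normalizers are $Z=e^\beta X+Y+V$ and $Z'=e^\beta Y+X+V$. Since $X=e^dY$, they satisfy $Z<e^dZ'$. By (4), the pair's contribution per unit mass at $s$ is at least
$$e^\beta XY\Big[\frac{\beta+d}{Z^2}-e^{-Td}\frac{(d-\beta)_+}{Z'^2}\Big]>\frac{e^\beta XY}{Z'^2}\Big[e^{-2d}(\beta+d)-e^{-Td}(d-\beta)_+\Big]\ge0 .$$
Thus $F$ is continuous and positive on $[0,\infty)$. It follows that $\beta$ increases to infinity, and the risk decreases to zero.

*The case $T<2$.* Give $\ell\mathbf e_c$ mass $e^\ell/(e^\ell+M-1)$, and give each $\ell\mathbf e_k$ with $k\ne c$ mass $1/(e^\ell+M-1)$. This law is oriented, with equality in (4).

At $\beta=\ell/T-1$, the summed integrand is $O(\ell e^{-2\ell/T})$ on the correct samples and $-\psi(1)+o(1)$ on each error. Hence
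$$F(\ell/T-1)=O(\ell e^{-2\ell/T})-(M-1)\big(\psi(1)+o(1)\big)e^{-\ell}<0$$
for large $\ell$. The flow never passes $\ell/T-1$, whereas correcting an error requires $\beta>\ell/T$. ∎
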